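# A short optimality proof for threshold replenishment under random observation and execution delay

Claude

*Autonomous unpublished manuscript*

Short title: Threshold replenishment with execution delay

**Abstract**

Yoshioka and Yaegashi studied a storage that is inspected at random times and can be refilled after an exponentially distributed delay. Their main result concerns a constant depletion speed: if two smooth-pasting equations have a unique solution with an interior threshold, then the pasted function is the value function and the threshold policy is optimal. We give a short, elementary proof in two steps. The first shows that the gain from ordering changes sign exactly at the threshold, a fact that the original proof uses without deriving. The second writes the excess cost of any policy as a telescoping sum of non-negative terms. No stochastic calculus is used, and the uniqueness assumption is not needed. A sufficient condition for solvability of the pasting equations is also proved.

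## 1. Introduction

This paper revisits the optimality theorem of Yoshioka and Yaegashi [1, Proposition 1], which arose from the replenishment of sediment below a dam. We begin with the earlier work and then describe the simplification.

Control and stopping at Poisson times were studied by Wang [2] and Dupuis and Wang [3], and inventory versions by Pérez et al. [4]. For a single stopping decision, Lange and Ralph [5] recently gave a general verification principle that requires a resolvent equation and two inequalities. Execution delay has its own literature, covering fixed [6] and random [7] delays.

The sediment model without delay is due to Yoshioka [8], whose verification follows [2] and uses Itô's formula with a compensated Poisson process. A version driven by jumps appears in [9]. For the model with delay, the only proof we know is the original one [1, Eqs. (49)–(71)]. It applies Itô's formula three times, cancels the terms generated during the delays, converts between time integrals and sums over observations, and treats the lower bound and its attainment separately.

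Both [1] and [8] use the fact that the pasted function solves the Hamilton–Jacobi–Bellman equation (HJBE). This requires ordering to be the cheaper action below the threshold and the dearer one above it. Pasting directly gives only a tie at the threshold, and [1] supports the two inequalities by a plot for one parameter set. A general verification principle does not supply them, since they are its hypotheses.

Our objective is a proof that includes these inequalities and is nevertheless much shorter. The inequalities follow from one linear equation and one identity at full storage. The verification then needs only two conditional expectations per decision.

The tools are classical. Reduction to the decision times is standard in dynamic programming [3, 10, 11], and valuing a delayed action when it is ordered appears in [1, 6]. Our cost formula is an instance of the performance difference identity [12]. Following sign changes through an integral is in the spirit of variation diminishing [13]. What we add is the sign argument for this model and the resulting short proof.

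Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. **Appendix A** contains the whole proof of the main result. **Appendix B**, which that proof does not use, treats the pasting equations.

## 2. Mathematical model

### 2.1 Dynamics without interventions

We work in the single-regime setting of [1, Section 3.1], where the theorem is stated. Fix $S,\delta,c,d>0$ and $\mu>\lambda>0$. Set $D=[0,1]$ and write $\chi$ for an indicator function. Left alone, a storage starting from $x\in D$ follows

$$x_t=\max\{x-St,0\},\qquad t\ge0. \tag{1}$$

### 2.2 Dynamics with interventions

Let the waiting times $\xi_k\sim\mathrm{Exp}_\lambda$ and the delays $\omega_k\sim\mathrm{Exp}_\mu$, $k\ge1$, be independent exponential variables with the indicated rates. At the $k$th observation time $\tau_k$, the decision-maker either orders ($\theta_k=1$) or does nothing ($\theta_k=0$). The decision is completed at time $\rho_k$, where

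$$\rho_0=0,\qquad \tau_k=\rho_{k-1}+\xi_k,\qquad \rho_k=\tau_k+\theta_k\omega_k. \tag{2}$$

The state starts from $X_0=X_{0+}=x$. On $(\rho_{k-1},\rho_k]$ it follows (1) from $X_{\rho_{k-1}+}$, and then it jumps by $\eta_k=\theta_k(1-X_{\rho_k})$.

A control $\theta=(\theta_k)_{k\ge1}$ is admissible if each $\theta_k$ is a measurable function of the times and states observed up to $\tau_k$. In [1] this condition is written for $\eta_k$, but it refers to the decision, since the delivered amount depends on the subsequent delay.

Let $\mathcal H_k$ be the $\sigma$-field generated by $(\xi_j,\omega_j)_{j\le k}$, and set $\mathcal G_k=\mathcal H_{k-1}\vee\sigma(\xi_k)$. An admissible $\theta_k$ is $\mathcal G_k$-measurable, and this is all we use.

### 2.3 Performance index and value function

The cost of a control is

$$\phi(x,\theta)=\mathbb E\left[\int_0^\infty e^{-\delta s}\chi_{\{X_s=0\}}\,\mathrm ds+\sum_{k\ge1}e^{-\delta\rho_k}\left(c\eta_k+d\chi_{\{\eta_k>0\}}\right)\right], \tag{3}$$

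and the value function $\Phi(x)$ is its infimum over admissible controls. Since $\xi_k>0$, we have $X_{\rho_k}<1$ and hence $\chi_{\{\eta_k>0\}}=\theta_k$ almost surely.

### 2.4 HJBE

Let $v\in\mathbb R$ stand for the value of a full storage, and set

$$\mathcal Lu=\delta u+S\chi_{\{x>0\}}u',\qquad K(x)=v+d+c(1-x).$$

The value of a pending order is [1, Eqs. (18)–(19)]

$$\hat\Phi(x)=\alpha+\beta v-c\beta x+\gamma e^{-(\delta+\mu)x/S}, \tag{4}$$

where

$$\beta=\frac{\mu}{\delta+\mu},\qquad \alpha=\beta\left(c+d+\frac{cS}{\delta+\mu}\right),\qquad \gamma=\frac{1-c\beta S}{\delta+\mu}.$$

We take (4) as a definition. It satisfies

$$\mathcal L\hat\Phi+\mu(\hat\Phi-K)=\chi_{\{x=0\}}\quad\text{in }D. \tag{5}$$

For $x>0$ this is a comparison of coefficients. At $x=0$ it then reduces to $-S\hat\Phi'(0)=1$, which is the definition of $\gamma$. The HJBE of [1] is

$$\mathcal Lu+\lambda\left(u-\min\{u,\hat\Phi\}\right)=\chi_{\{x=0\}},\qquad v=u(1). \tag{6}$$

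We do not assume that any function solves (6).

## 3. Mathematical analysis

### 3.1 Optimal control

The candidate of [1] is made of the two branches

$$U(x)=A+Bx+Ce^{-(\delta+\mu)x/S}+D_0e^{-(\delta+\lambda)x/S},\qquad V(x)=ve^{\delta(1-x)/S},$$

with

$$B=-\frac{\lambda c\beta}{\delta+\lambda},\quad A=\frac{\lambda(\alpha+\beta v)-SB}{\delta+\lambda},\quad C=-\frac{\lambda\gamma}{\mu-\lambda},\quad D_0=\frac{1+SB-(\delta+\mu)C}{\delta+\lambda}.$$

The same check as for (5) gives their defining equations [1, Eq. (21)]:

$$\mathcal LU+\lambda(U-\hat\Phi)=\chi_{\{x=0\}},\qquad \delta V+SV'=0. \tag{7}$$

The constants are those of [1, Eq. (23)]. The term printed as $Ax+B$ in [1, Eq. (22)] must read $A+Bx$ for (7) to hold.

The smooth-pasting equations [1, Eq. (24)] for $(v,\bar x)$ are

$$U(\bar x)=V(\bar x),\qquad U'(\bar x)=V'(\bar x). \tag{8}$$

Given a solution with $0<\bar x<1$, let $\bar\Phi=U$ on $[0,\bar x]$ and $\bar\Phi=V$ on $(\bar x,1]$. Define the threshold rule $\pi(x)=\chi_{\{x\le\bar x\}}$ and the gain from ordering $G=\bar\Phi-\hat\Phi$. Then $\bar\Phi\in C^1(D)$, $\bar\Phi(1)=v$, and

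$$\mathcal L\bar\Phi+\lambda\pi G=\chi_{\{x=0\}}\quad\text{in }D. \tag{9}$$

The following result contains [1, Proposition 1].

***Proposition 1***

*Let $(v,\bar x)\in\mathbb R\times(0,1)$ be any solution of (8). For every $x\in D$ and every admissible $\theta$,*

$$\phi(x,\theta)=\bar\Phi(x)+\sum_{k\ge1}\mathbb E\left[e^{-\delta\tau_k}\,\bigl|\pi(X_{\tau_k})-\theta_k\bigr|\,\bigl|G(X_{\tau_k})\bigr|\right]. \tag{10}$$

*In particular, $\Phi=\bar\Phi$ in $D$, and the threshold control $\theta_k=\pi(X_{\tau_k})$ is optimal.*

Thus each departure from the threshold rule costs exactly $|G|$, discounted from the time of the decision.

### 3.2 The pasting equations

Solvability of (8) is discussed in [1, Appendix B] through formal limits. The next result gives an explicit sufficient condition.

***Proposition 2***

*The system (8) has at most one solution in $\mathbb R\times(0,1)$. It has one if $\mu d\ge1$ and $c+d<(1-e^{-\delta/S})/\delta$.*

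For fixed $c,d,S$ with $(c+d)S<1$, both conditions hold once $\delta$ and $\mu^{-1}$ are small enough, as the formal argument predicts.

## 4. Conclusions

The optimality theorem of [1] follows from a sign argument and a telescoping sum, without its uniqueness assumption. The sign argument also shows that the pasted function solves the HJBE. It relies on the explicit form (4), so we make no claim about thresholds in the model with several flow regimes.

## Appendices

**Appendix A: Proof of the main result**

**(Proof of Proposition 1)**

*Step 1: $G>0$ on $[0,\bar x)$ and $G<0$ on $(\bar x,1]$.*

Set $h=\hat\Phi-K$. Subtracting (5) from (9), and using $\bar\Phi(1)=v$, gives

$$\mathcal LG+\lambda\pi G=\mu h,\qquad G(1)+h(1)=-d. \tag{11}$$

Both $\mathcal LG$ and $h$ are continuous at $\bar x$, where $\pi$ jumps. Hence $G(\bar x)=0$. With the integrating factor $w(x)=e^{(\delta x+\lambda\min\{x,\bar x\})/S}$, the first equation in (11) becomes

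$$w(x)G(x)=\frac{\mu h(0)}{\delta+\lambda}+\frac{\mu}{S}\int_0^x w(y)h(y)\,\mathrm dy. \tag{12}$$

Moreover, since $\beta<1$,

$$e^{(\delta+\mu)x/S}h'(x)=c(1-\beta)e^{(\delta+\mu)x/S}-\frac{(\delta+\mu)\gamma}{S}\quad\text{is strictly increasing.} \tag{13}$$

Suppose that $G(a)\le0\le G(b)$ for some $a<b$ in $D$. By (12), there are $y_1\in[0,a]$ and $y_2\in(a,b)$ with $h(y_1)\le0\le h(y_2)$. Then $h'\ge0$ somewhere in $(y_1,y_2)$, and by (13) $h'>0$ beyond that point. So $h>0$ on $[b,1]$, and (12) gives $w(1)G(1)\ge w(b)G(b)\ge0$. Therefore $G(1)+h(1)>0$, contradicting (11).

No such pair exists. Taking $b=\bar x$, and then $a=\bar x$, proves the two inequalities. In particular $\pi G=\max\{G,0\}$, so $\bar\Phi$ solves (6).

*Step 2: Summation over the decisions.*

Suppose that $u\in C^1(D)$ satisfies $\mathcal Lu+r(u-g)=\chi_{\{x=0\}}$ with $r>0$, and let $T\sim\mathrm{Exp}_r$. Integrating the derivative of the continuous, piecewise $C^1$ function $t\mapsto e^{-(\delta+r)t}u(x_t)$ gives

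$$u(x)=\int_0^\infty e^{-(\delta+r)t}\left(\chi_{\{x_t=0\}}+rg(x_t)\right)\mathrm dt=\mathbb E\left[\int_0^Te^{-\delta t}\chi_{\{x_t=0\}}\,\mathrm dt+e^{-\delta T}g(x_T)\right]. \tag{14}$$

Fix $x$ and $\theta$. Let $I_k$ be the discounted cost in (3) accumulated up to $\tau_k$, before the $k$th decision. Let $J_k$ be that accumulated up to $\rho_k$, including the payment for this decision, with $J_0=0$. Set

$$M_k=J_k+e^{-\delta\rho_k}\bar\Phi(X_{\rho_k+}).$$

Each of these variables is bounded, and $M_0=\bar\Phi(x)$.

The waiting time $\xi_k$ is independent of $\mathcal H_{k-1}$. By (9), formula (14) applies with $(u,r,g)=(\bar\Phi,\lambda,\bar\Phi-\pi G)$ and yields

$$M_{k-1}=\mathbb E\left[I_k+e^{-\delta\tau_k}(\bar\Phi-\pi G)(X_{\tau_k})\,\middle|\,\mathcal H_{k-1}\right]. \tag{15}$$

We also have

$$\mathbb E\left[M_k\mid\mathcal G_k\right]=I_k+e^{-\delta\tau_k}(\bar\Phi-\theta_kG)(X_{\tau_k}). \tag{16}$$

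On $\{\theta_k=0\}$ this is the definition of $M_k$. On $\{\theta_k=1\}$, the payment at $\rho_k$ plus $\bar\Phi(1)$ equals $K(X_{\rho_k})$, and $\omega_k$ is independent of $\mathcal G_k$. There (16) follows from (5) and (14) with $(u,r,g)=(\hat\Phi,\mu,K)$, because $\hat\Phi=\bar\Phi-G$.

Take expectations, subtract (15) from (16), and sum over $k$:

$$\mathbb E[M_n]=\bar\Phi(x)+\sum_{k=1}^n\mathbb E\left[e^{-\delta\tau_k}\left(\pi(X_{\tau_k})-\theta_k\right)G(X_{\tau_k})\right]. \tag{17}$$

By Step 1, $(\pi-\theta_k)G=|\pi-\theta_k|\,|G|$. Since $\rho_n\ge\xi_1+\dots+\xi_n\to\infty$ almost surely, monotone convergence for $J_n$ and bounded convergence for $M_n-J_n$ give $\mathbb E[M_n]\to\phi(x,\theta)$. This proves (10). Its sum is non-negative for every control and vanishes for the threshold control, which is admissible. □

**Appendix B: On the pasting equations**

**(Proof of Proposition 2)**

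By Proposition 1, any solution has $v=\Phi(1)$. This determines $\hat\Phi$, and by Step 1, $\bar x$ is the only zero of $\Phi-\hat\Phi$. Uniqueness follows.

For existence, given $z\in[0,1]$, choose

$$v=v(z)=\frac{\alpha-c\beta z+\gamma e^{-(\delta+\mu)z/S}}{e^{\delta(1-z)/S}-\beta},$$

so that $\hat\Phi(z)=V(z)$. With this $v$, set $F(z)=U(z)-\hat\Phi(z)$ and $h=\hat\Phi-K$. The function $F$ is continuous because $\beta<1$. By (7), a zero $z$ of $F$ in $(0,1)$ gives a solution $(v(z),z)$ of (8). It therefore suffices to show $F(0)>0>F(1)$.

Subtracting (5) from the first equation in (7) and integrating, as in (12), gives

$$e^{(\delta+\lambda)z/S}F(z)=\frac{\mu h(0)}{\delta+\lambda}+\frac\mu S\int_0^ze^{(\delta+\lambda)y/S}h(y)\,\mathrm dy. \tag{18}$$

At the origin, (5) reads

$$\delta\hat\Phi(0)+\mu h(0)=1. \tag{19}$$

Take $z=0$ and put $\ell=(1-e^{-\delta/S})/\delta$. Then $v=e^{-\delta/S}\hat\Phi(0)$, so $h(0)=\ell\delta\hat\Phi(0)-c-d$. By (19), $(1+\mu\ell)h(0)=\ell-c-d>0$. Hence $F(0)>0$.

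Take $z=1$. Then $v=\hat\Phi(1)$, so $h(1)=-d<0$. Since $K\ge v+d$, formula (14) gives $v\ge\beta(v+d)$, that is, $\delta v\ge\mu d\ge1$. By (19), $(\delta+\mu)h(0)=1-\delta K(0)<0$. By (13), which holds for every $v$, the function $h$ attains its maximum at an endpoint of $D$. Thus $h<0$ in $D$, and (18) gives $F(1)<0$. □
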